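# HOW MUCH MEMORY DOES A CONVENTION NEED?

Claude

*Autonomous unpublished manuscript*

In adaptive play, each agent best-replies to a sample of $k$ of the last $m$ plays of an $n$-person game. Young (1993) proved that play settles on a convention in every weakly acyclic game if $m/k\ge L+2$, where $L$ bounds the number of best replies needed to reach a strict equilibrium. We determine the ratio that is needed in the worst case, up to absolute constant factors, for all $n\ge3$ and all $L$. For each fixed $n\ge 3$ it has order
$$L^{(n-2)/(n-1)}(\log L)^{1/(n-1)},$$
which is $\sqrt{L\log L}$ for three players. It is $o(L)$ exactly when $n=L^{o(1)}$. The same threshold governs equilibrium selection. Above it, only conventions are stochastically stable. A constant factor below it, and for $k\ge2$, there is a weakly acyclic game in which no convention is stochastically stable. The upper bound follows from a combinatorial theorem on recreating old plays instead of remembering them.

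KEYWORDS: Adaptive play, weakly acyclic game, bounded memory, stochastic stability.

## 1. INTRODUCTION

A SOCIETY THAT LEARNS FROM PRECEDENT has to keep its precedents somewhere. In the model of Young (1993) it keeps the last $m$ plays of a game, and each new agent consults $k$ of them. Suppose that from every strategy profile at most $L$ best replies, made by one player at a time, lead to a strict equilibrium. Young's Theorem 1 says that a convention then emerges with probability one, provided that $m/k\ge L+2$. His selection theory for these games rests on the same condition, and he leaves open whether it is the best possible.

The condition has a natural source. Agents have no inertia, so a player can stand still while others move only by consulting an old precedent that justifies his strategy. If he must stand still for nearly the whole path, it seems that society must remember nearly the whole path. Does it really have to?

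It does not, unless the players are very numerous. A precedent that is about to be forgotten can be played again, as long as the precedents that justified it are still at hand. We show how to organize such repetitions, and we show that no method does better by more than a constant factor. For $n\ge 3$, let $r_n(L)$ be the least positive integer $r$ such that
$$r\,(1+\log_2 r)\binom{r+n-2}{n-2}\ \ge\ L .$$
We prove that the critical value of $m/k$, in the worst case over $n$-person games, lies between
$$\frac{L}{4000\,r_n(L)}\qquad\text{and}\qquad\frac{30\,L}{r_n(L)} .$$
For any fixed number of players, therefore, the ratio in Young's theorem can be reduced by a power of $L$.

Earlier work has mostly gone in other directions. For $2\times2$ coordination games, $m\ge2k$ suffices (Young (1998)), and Holdahl and van den Nouweland (2024) show that $m>k$ suffices. Hurkens (1995) and Young (1998) treat more general games, in which processes with a long enough memory reach minimal curb sets. Best-reply processes with inertia converge in weakly acyclic games (Young (2004)), but there the ability to stand still is assumed. Johnston, Savery, Scott, and Tarbush (2023) show that weak acyclicity is typical of generic many-player games that have a pure equilibrium. We know of no earlier condition for adaptive play that is sublinear in $L$ and covers all weakly acyclic games with a given number $n\ge3$ of players.

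## 2. OUTLINE OF THE ARGUMENT

Record a best-reply path as the word formed by the names of the successive movers. To reproduce a profile on the path, each player needs to see the profile at his own latest move. So the profile depends on about $n$ earlier ones, which depend on others in turn. We traverse the path in $R$ rounds, with a memory of two rounds. Each round advances about $L/R$ steps and also replays old profiles that will be needed later. The replays can be limited to order $R^{n-2}\log R$ per round when $n$ is fixed. Balancing the two costs gives the upper bound.

For the lower bound we build a game in which there is only one route to equilibrium. The route contains many *ladders*, or stretches in which two players alternate. A ladder that is climbed quickly takes up much of the recent record. A ladder that is climbed slowly forces the ladder before it to be replayed again and again, which takes up just as much.

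Several of the ingredients have antecedents. Imitating a sequence of profiles by runs of length $k$ is Young's device. Saving storage by recomputing is the idea behind pebbling arguments such as that of Hopcroft, Paul, and Valiant (1977). Our binomial count, and the recursion that attains it, are variants of the bounds of Grohe et al. (2018, Theorems 4.2 and 4.3) on weak coloring numbers of graphs of bounded treewidth. The logarithm comes from a dyadic merging pattern familiar from rectilinear Steiner arborescences (Rao et al. (1992)). We prove everything that we need from these sources. The only results used without proof are Theorems 1 and 2 of Young (1993).

## 3. ADAPTIVE PLAY

Let $\Gamma$ be a finite $n$-person game, and fix integers $1\le k\le m$. A *state* is a list of the last $m$ plays, each of which is a strategy profile. In every period each player independently draws $k$ of these plays without replacement and chooses a best reply to his sample. Every sample, and every best reply to it, has positive probability. A player may evaluate his sample by the joint empirical distribution of the others' strategies or by the product of its marginals. Our proofs cover both readings.

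The *best-reply graph* has an edge from $s$ to $s'$ if these profiles differ in exactly one coordinate $i$, and $s'_i$ is a best reply to $s_{-i}$. Its sinks are the strict Nash equilibria.

WEAK ACYCLICITY: The game is *weakly acyclic* if from every profile some path leads to a sink. In that case $L_\Gamma$ is the largest distance from a profile to the set of sinks.

CONVENTION: A *convention* is a state made up of $m$ copies of one strict equilibrium.

Conventions are absorbing. We say that adaptive play *converges* if, from every initial state, it reaches a convention with probability one.

CRITICAL RATIO: For an integer $L\ge1$, let $\rho_n(L)$ be the infimum of the numbers $\rho\ge1$ with the following property. Whenever $m/k\ge\rho$, adaptive play converges in every weakly acyclic $n$-person game with $L_\Gamma\le L$.

In this notation Young's Theorem 1 gives $\rho_n(L)\le L+2$. For $n\ge3$ and integers $r\ge1$ put
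$$\lambda(r)=1+\log_2r,\qquad \Phi_n(r)=r\,\lambda(r)\binom{r+n-2}{n-2},$$
so that $r_n(L)=\min\{r:\Phi_n(r)\ge L\}$.

## 4. CONVERGENCE WITH A SHORT MEMORY

We first dispose of the sample size. A sequence of profiles $y^1,\dots,y^a$ has *lag* $w$ if, for every $b\ge2$ and every player $i$, the strategy $y^b_i$ is a best reply to $y^c_{-i}$ for some $c\ge1$ with $b-w\le c<b$. The index $c$ may depend on $i$.

LEMMA 1: *Let $w\ge1$ be an integer and let $m\ge(w+1)k$. If every profile is the first term of a sequence of lag $w$ that ends in a strict equilibrium, then adaptive play converges.*

PROOF: Start from any state. With positive probability, every player consults the last $k$ plays of this state $k$ times in succession and responds in the same way each time. This creates a run of $k$ copies of some profile $y^1$. Take a sequence $y^1,\dots,y^a$ as in the hypothesis.

Once runs of $y^1,\dots,y^{b-1}$ have been played, a run of $y^b$ can follow, with each player sampling the run of the appropriate $y^c$. This requires looking back at most $(w+1)k-1$ periods. After the run of $y^a$, everyone can keep sampling the latest $k$ plays until a convention is reached. So a convention is accessible from every state, and since the chain is finite, one is reached almost surely. *Q.E.D.*

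Next we describe how the profiles on a best-reply path depend on one another. A *word* is a sequence $i_1\cdots i_T$ of letters from $\{1,\dots,n\}$ in which adjacent letters differ. The indices $1,\dots,T$ are its *positions*.

PARENT: Position $u$ is a *parent* of position $t$ if $u<t$ and the letter $i_u$ does not occur among $i_{u+1},\dots,i_t$.

In particular, $t-1$ is a parent of $t$ for $t\ge2$. For $u\le t$, let $d(t,u)$ be the least number of steps in a chain from $t$ to $u$, each step going from a position to one of its parents.

SCHEDULE: A *schedule in $R$ rounds* is a list of sets of positions $A_1,\dots,A_R$ such that $T\in A_1$ and every parent of a member of $A_r$ lies in $A_r\cup A_{r+1}$. Here $A_{R+1}=\emptyset$.

Rounds are numbered backward in time, so round 1 is played last.

EXAMPLE 1: In the word $3\,1\,2\,1\,2\cdots1\,2$, player 3 moves once and then stands still. The only parents of a position $t\ge2$ are $1$ and $t-1$. Cut the word into $R$ stretches of nearly equal length and add position 1 to each. Listed from right to left, these sets form a schedule, and each has at most $\lceil T/R\rceil+1$ members. Player 3's precedent is recreated in every round and never has to be remembered for long.

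In general the precedents that are recreated have long-lived precedents of their own. Theorem 4 in the Appendix handles this. It states that for $n\ge3$ and every $R\ge1$, every word has a schedule in $R$ rounds with
$$|A_r|\ \le\ \lceil T/R\rceil+6\lambda(R)\binom{2R+n-2}{n-2}\qquad\text{for all }r. \tag{1}$$

THEOREM 1: *Let $\Gamma$ be a weakly acyclic game with $n\ge3$ players and $L_\Gamma\le L$, where $L\ge1$. Adaptive play converges if*
$$m/k\ \ge\ 30\,L/r_n(L).$$
*It also converges if, for some positive integer $R$, we have $m/k\ge2B$, where*
$$B=\lceil L/R\rceil+6\lambda(R)\binom{2R+n-2}{n-2}+R+1. \tag{2}$$

PROOF: We begin with the second assertion. For each profile $s$, choose a profile $F(s)$ in which every player $i$ uses a best reply to $s_{-i}$. Given any profile $y$, put $z^{-R-1}=y$ and $z^{j+1}=F(z^j)$ for $-R-1\le j\le-1$.

Take a shortest path $z^0=x^0,x^1,\dots,x^T$ from $z^0$ to a strict equilibrium, so that $T\le L$. Let $i_t$ be the player who moves from $x^{t-1}$ to $x^t$. Two consecutive moves by one player could be replaced by at most one move, so $i_1\cdots i_T$ is a word. Choose a schedule satisfying (1). If $T=0$, take all the $A_r$ to be empty.

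For $t\ge1$, each coordinate $x^t_i$ is justified in one of three ways.

- If $i=i_t$, it is a best reply to $x^{t-1}_{-i}$. Either $t-1$ is a parent of $t$, or $x^{t-1}=z^0$.
- If $i$ last moved at a position $u<t$, it is a best reply to $x^{u-1}_{-i}=x^u_{-i}$, and $u$ is a parent of $t$.
- If $i$ has not yet moved, it equals $z^0_i$, which is a best reply to $z^{-1}_{-i}$.

Now concatenate rounds $r=R+1,R,\dots,1$, where round $r$ consists of
$$z^{-r},\,z^{-r+1},\,\dots,\,z^0,\quad\text{followed by the }x^t\text{ with }t\in A_r\text{ in increasing order of }t.$$
The resulting sequence starts at $y$ and ends at $x^T$. For $r\le R$, the first term of round $r$ is justified by $z^{-r-1}$, which appears in the preceding round. Every other $z^j$ is justified by the term just before it. Every $x^t$ with $t\in A_r$ is justified by $z^{-1}$, $z^0$, and the profiles at the parents of $t$. All of these appear earlier in the same round or in the preceding round.

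No round has more than $\lfloor B\rfloor$ terms. Hence the sequence has lag $2\lfloor B\rfloor-1$, and Lemma 1 applies.

For the first assertion, write $r^*=r_n(L)$. If $r^*\le5$, then $30L/r^*\ge L+2$ and Young's theorem applies. Otherwise let $R=\lfloor(r^*-1)/2\rfloor\ge r^*/3$ and $\beta=\binom{2R+n-2}{n-2}$. Since $2R<r^*$, we have $\Phi_n(2R)<L$, and so $\lambda(R)\beta<L/(2R)$. Since $n\ge3$, we also have $R+2\le2R+1\le\beta<L/(2R)$. Therefore
$$B\le\frac LR+6\lambda(R)\beta+R+2<\frac{5L}R,$$
and $2B<30L/r^*$. *Q.E.D.*

For example, with three players and $L=10^6$, the choice $R=100$ in (2) lowers the required ratio from over a million to under $39{,}000$.

The case $n=2$ needs no schedule. After the first move, the player who stands still is the one who has just moved. So the sequence $y,F(y),x^1,\dots,x^T$ has lag 2, and $m\ge3k$ suffices for every $L$. This is just Young's argument specialized to two players.

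## 5. GAMES THAT NEED A LONG MEMORY

We now show that Theorem 1 can be improved only by a constant factor. One game will serve for all sample sizes.

THEOREM 2: *Let $n\ge3$ and $L\ge4000\,r_n(L)$. There is a weakly acyclic $n$-person game with $L_\Gamma\le L$ and a unique strict equilibrium that has the following property. Whenever*
$$1\le m/k\le L/(4000\,r_n(L)), \tag{3}$$
*there is an initial state from which adaptive play never reaches the convention.*

We construct a word, turn it into a game, and then show that the end of the word cannot be reached.

*The word.* Put
$$r=r_n(L),\qquad\lambda=\lambda(r),\qquad\ell=2\lceil r\lambda/2\rceil,\qquad N=\lfloor L/(9r\lambda)\rfloor .$$
Then $r\lambda\le\ell\le3r\lambda-1$. Because $\Phi_n(r)\ge L$, we have $N\le\binom{r+n-2}{n-2}$.

Moreover $N\ge2$. Otherwise $4000r\le L<18r\lambda$, which forces $\lambda>200$ and hence $r>37$. But then $L>\Phi_n(r-1)\ge r(r-1)\lambda/2>18r\lambda$, a contradiction.

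A *ladder* is the word $\Lambda=1\,2\,1\,2\cdots1\,2$ of length $\ell$. Define words $W(j,a)$, for $2\le j\le n$ and $a\ge0$, by
$$W(2,a)=W(j,0)=\Lambda,\qquad W(j,a)=W(j,a-1)\;j\;W(j-1,a)\quad(j\ge3,\ a\ge1).$$
By Pascal's rule, $W(j,a)$ consists of $\binom{a+j-2}{j-2}$ ladders, with a single letter from $\{3,\dots,j\}$ separating each from the next.

The last position of every ladder is within distance $2a$ of the last position of $W(j,a)$. This follows by induction. The displayed letter $j$ does not occur in $W(j-1,a)$, so its position is a parent of the last position. One more step leads to the end of $W(j,a-1)$.

Let $i_1\cdots i_T$ be the final segment of $W(n,r)$ that consists of its last $N$ ladders and the letters between them. Then $T\le N(\ell+1)\le L/3$. Number these ladders from left to right, and let $e_b$ be the last position of ladder $b$. We have shown that
$$d(T,e_b)\le2r. \tag{4}$$
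For $b\ge2$, the separator at position $e_{b-1}+1$ is a parent of every position in ladder $b$. Hence
$$d(v,\;e_{b-1}+1-j)\le j+1\qquad\text{for $v$ in ladder $b$ and }1\le j\le\ell. \tag{5}$$

*The game.* The strategies of player $i$ are $0$ and the positions $t$ with $i_t=i$. Players 1 and 2 each have one more strategy, written $*$. A player whose letter does not occur has only the strategy $0$.

For $0\le t\le T$, let $x^t_i$ be the last position $u\le t$ with $i_u=i$, or $0$ if there is none. Strategy $0$ always pays $0$. Any other strategy of player $i$ pays $1$ if $s_{-i}$ is a *cue* for it, and $-9$ otherwise. The cues are as follows.

- The only cue for strategy $t$ is $x^{t-1}_{-i_t}$.
- The cues for player 1's $*$ are the $s_{-1}$ with $s_2\in\{T,*\}$.
- The cues for player 2's $*$ are the $s_{-2}$ with $s_1=*$.

Note that $T$ is a strategy of player 2. The profile $s^*=(*,*,0,\dots,0)$ is a strict equilibrium.

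Let $\nu\le T$ be the number of distinct letters in the word. From a profile that contains $T$ or $*$, at most $\nu$ best replies lead to $s^*$: players 1 and 2 adopt $*$ in a suitable order, and then the others adopt $0$. From $x^t$ there is a path $x^t,x^{t+1},\dots,x^T$, and $x^T$ contains $T$.

In any other profile $s$, pick a player $i$ with $s_i\ne0$. If $s_{-i}$ is the cue for one of his strategies $t$, he can move to the profile $x^t$. If not, he can move to strategy $0$. After at most $\nu$ such moves some $x^t$ is reached.

Thus the game is weakly acyclic, $s^*$ is its only sink, and $L_\Gamma\le T+2\nu\le L$.

*The obstruction.* With the next section in mind, we allow a few deviations from best replies. Let $\mu=0$ if $k=1$, and let $\mu=\lfloor k/10\rfloor+1$ if $k\ge2$. Consider a sequence of plays that extends infinitely into the past. Call a period *regular* if every nonzero strategy played in it is a best reply to some sample from the $m$ preceding plays.

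LEMMA 2: *Assume (3), and suppose that at most $\mu$ periods are not regular.*

*(a) Strategy $T$ is not played in any regular period.*

*(b) If $*$ is absent from $m$ consecutive periods, it is not played in any later regular period.*

PROOF: A nonzero strategy is a best reply only if its cues have probability at least $0.9$. In that case at least $0.89k$ of the sampled plays contain a cue. For joint beliefs this is immediate. For product beliefs, note that the set of cues is a product set. If $f_j$ is the sample frequency of its $j$th factor, then $\sum_j(1-f_j)\le-\ln\prod_jf_j\le\ln(10/9)<0.11$.

Also $\lceil0.89k\rceil-\mu\ge k/2$. This is checked directly for $k\le3$, and for $k\ge4$ it follows from $0.79k-1\ge k/2$. Consequently:

(6) *If a nonzero strategy is played in a regular period $p$, then at least $k/2$ regular periods in $[p-m,p-1]$ contain a cue for it.*

Every cue for $*$ contains $T$ or $*$. So (b) follows from (a) by applying (6) to the first period that violates (b).

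To prove (a), say that position $t$ *occurs* in a period if the period is regular and strategy $t$ is played in it. Say that a period has *type* $t$ if it is regular and its play $s$ satisfies $s_{-i_t}=x^{t-1}_{-i_t}$. All the parents of $t$ occur in any period of type $t$. Iterating (6) therefore gives:

(7) *If $t$ occurs in period $p$ and $d(t,u)\le d$, then $u$ occurs in $[p-dm,p]$, and at least $k/2$ periods in $[p-(d+1)m,p-1]$ have type $u$.*

A period has at most two types. To see this, let $s$ be its play, let $t$ be its least type, and let $t'>t$ be another. Then $t'-1\ge t$ is a coordinate of $s$, whereas every coordinate other than $s_{i_t}$ is at most $t-1$. So $t'=s_{i_t}+1$.

Suppose that $T$ occurs in period $p^*$, and let $I=[p^*-14rm,\ p^*-1]$. Call $(p,t)$ a *mark* if $p\in I$ and period $p$ has type $t$. There are at most $28rm$ marks. We claim that for each $b\ge2$, at least $kr\lambda/2$ marks have their type in ladder $b$ or ladder $b-1$.

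By (4) and (7), $e_b$ occurs in some period $q_0\in[p^*-2rm,p^*]$. By (6) there are periods $q_0>q_1>\dots>q_{\ell-1}$, with consecutive gaps at most $m$, such that $e_b-a$ occurs in period $q_a$.

*Case 1:* $q_{\ell-1}\ge q_0-8rm$. By (6), each of the $\ell\ge r\lambda$ positions of ladder $b$ is the type of at least $k/2$ periods in $I$. This proves the claim.

*Case 2:* $q_{\ell-1}<q_0-8rm$. Then for every integer $y\in[q_0-8rm,q_0]$, some $q_a$ lies in $(y-m,y]$. Fix $j$ with $1\le j\le r$, and let $u=e_{b-1}+1-j$, which is a position in ladder $b-1$. By (5) and (7), at least $k/2$ periods of type $u$ lie in the open interval $(y-(j+3)m,\ y)$.

Take $y=q_0-c(j+3)m$ for $c=0,1,\dots,\lfloor8r/(j+3)\rfloor$. This gives more than $8r/(j+3)\ge2r/j$ disjoint intervals. Their periods all belong to $I$, because $2r+8r+(r+3)\le14r$. Summing over $j$, we obtain at least
$$\frac k2\cdot2r\sum_{j=1}^r\frac1j\ \ge\ \frac{kr\lambda}2$$
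marks, since $\sum_{j\le r}1/j\ge1+\frac12\lfloor\log_2r\rfloor\ge\lambda/2$. The claim holds in this case too.

Each mark is counted for at most two values of $b$, so $(N-1)kr\lambda/2\le56rm$. Since $N\ge2$, we have $N-1\ge(N+1)/3>L/(27r\lambda)$. Hence
$$\frac mk\ \ge\ \frac{(N-1)\lambda}{112}\ >\ \frac L{3024\,r},$$
which contradicts (3). *Q.E.D.*

PROOF OF THEOREM 2: Start from the state in which everyone has played $0$ in all $m$ periods, and extend it into the past by zeros. Every period is regular. By Lemma 2(b), $*$ is never played. *Q.E.D.*

COROLLARY 1: *For all $n\ge3$ and $L\ge1$,*
$$\frac L{4000\,r_n(L)}\ \le\ \rho_n(L)\ \le\ \frac{30\,L}{r_n(L)} .$$
*For fixed $n\ge3$, as $L\to\infty$,*
$$\rho_n(L)=\Theta\!\left(L^{(n-2)/(n-1)}(\log L)^{1/(n-1)}\right).$$
*If $n\ge3$ varies with $L$, then $\rho_n(L)/L\to0$ if and only if $\log n/\log L\to0$.*

PROOF: The inequalities follow from Theorems 1 and 2. The lower one is trivial when $L<4000r_n(L)$, because $\rho_n(L)\ge1$. For fixed $n$, $\Phi_n(r)$ has order $r^{n-1}\log r$, so $r_n(L)$ has order $(L/\log L)^{1/(n-1)}$. For fixed $r$, $\Phi_n(r)$ has order $n^r$, so $r_n(L)\to\infty$ exactly when $\log n/\log L\to0$. *Q.E.D.*

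## 6. ADAPTIVE PLAY WITH MISTAKES

Now let each player independently experiment with a probability proportional to $\varepsilon$, in which case he draws his strategy from a distribution with full support. A state is *stochastically stable* if its stationary probability has a positive limit as $\varepsilon\to0$. A *mistake* is a choice that is not a best reply to any available sample.

Consider the recurrent classes of the process without mistakes. The *resistance* from one class to another is the least number of mistakes on a path from the first to the second. The *stochastic potential* of a class is the least total resistance of a spanning tree on the classes whose edges are directed toward it. Young (1993, Theorem 2) proves that the stochastically stable states are exactly the members of the classes of least stochastic potential. When adaptive play converges, the recurrent classes are the conventions. So Theorem 1 extends the range of his selection result.

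COROLLARY 2: *Under the hypotheses of Theorem 1, and either of its conditions on $m/k$, the stochastically stable states are the conventions of least stochastic potential.*

One might hope that mistakes would restore this conclusion for much shorter memories. They do not.

THEOREM 3: *In the game constructed for Theorem 2, assume (3) and $k\ge2$. Then $*$ is not played in any stochastically stable state. In particular, no convention is stochastically stable.*

PROOF: Let $h^*$ be the convention, and note that $2\mu\le k\le m$. A path that starts in a recurrent class can be extended infinitely into the past within that class, without mistakes. So Lemma 2 applies to any such path that has at most $\mu$ mistakes. In particular, $T$ appears in no recurrent state, and it will not appear on the paths constructed below.

For $i\in\{1,2\}$, let $i'$ be the other of these two players. Let $a_i$ be the number of plays in the current state in which $i$ does not use $*$.

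- If $a_{i'}\ge\mu$, then $i$ can avoid $*$ without a mistake. He samples $\mu>k/10$ plays in which $i'$ did not use it, and its expected payoff is then negative.
- If $a_{i'}<\mu$, then $*$ is a best reply for $i$ to every sample. Its expected payoff is nonnegative, and that of each of his other nonzero strategies is negative.

The count $a_i$ cannot fall in a period in which $i$ avoids $*$, and cannot rise in a period in which he uses it. So if $a_1,a_2\ge\mu$, both players can avoid $*$ until it has disappeared from the state. If $a_1,a_2<\mu$, both can use $*$ forever. The other players then turn to $0$, and $h^*$ is reached.

*Step 1: No recurrent class $Y\ne\{h^*\}$ contains a play of $*$.* Starting in $Y$, let each $i\in\{1,2\}$ use $*$ if and only if $a_{i'}<\mu$. This involves no mistakes, so the case $a_1,a_2<\mu$ never arises.

Suppose that the case $a_1,a_2\ge\mu$ never arises either. Then exactly one of the two players uses $*$ in each period, and after $m$ periods $a_1+a_2=m$ permanently. Say that $a_2<\mu\le a_1$ at that time. As long as this persists, player 2 avoids $*$. So $a_2$, which changes by at most one per period, eventually equals $\mu$. At that moment $a_1=m-\mu\ge\mu$, a contradiction.

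Hence $Y$ contains a state without $*$. By Lemma 2(b), no state of $Y$ contains $*$.

*Step 2: The resistance from any such $Y$ to $h^*$ exceeds $\mu$.* By Step 1 and Lemma 2(b), a path from $Y$ with at most $\mu$ mistakes contains $*$ in at most $\mu<m$ periods. It therefore cannot reach $h^*$.

*Step 3: The resistance from $h^*$ to some other recurrent class $X$ is at most $\mu$.* Let player 1 play $0$ for $\mu$ periods while the others continue with $s^*$, which remains optimal for them. Then $a_1=\mu$. Because $2\mu\le m$, these plays stay in the record for $\mu$ further periods, during which player 2 can avoid $*$.

Now $a_1,a_2\ge\mu$, so a state without $*$ can be reached with no more mistakes. From there a path without mistakes leads to a recurrent class $X$. By Lemma 2(b), $X\ne\{h^*\}$.

Finally, take a tree of least resistance directed toward $h^*$, and let $Y\to h^*$ be the last edge on its path from $X$. Delete this edge and insert $h^*\to X$. The result is a tree directed toward $Y$, and by Steps 2 and 3 its resistance is strictly smaller. So $h^*$ is not stochastically stable, and Step 1 completes the proof. *Q.E.D.*

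## 7. CONCLUSION

The memory that adaptive play needs in the worst case depends both on the length of the route to equilibrium and on the number of players. With two players a constant multiple of the sample size is enough. With three, the critical ratio has order $\sqrt{L\log L}$, and with four it has order $L^{2/3}(\log L)^{1/3}$. The linear order of Young's condition is needed only when the number of players is at least a fixed power of $L$.

Some questions are left open. We have not tried to optimize the constants, and when $r_n(L)$ is small Young's condition remains the better one. The bounds concern the worst case, and particular games may need far less memory. Theorem 3 does not cover samples of size one. Finally, our lower bounds use the fact that agents sample whole plays, as in Young (1993). If they sample each opponent's record separately, Theorem 1 still holds, since they may happen to choose the same periods for all opponents. But the critical ratio could then be smaller.

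## APPENDIX

We prove here the combinatorial result used in Section 4.

THEOREM 4: *Let $n\ge3$ and $R\ge1$. Every word $i_1\cdots i_T$ on $n$ letters has a schedule in $R$ rounds such that, for all $r$,*
$$|A_r|\le\lceil T/R\rceil+6\lambda(R)\binom{2R+n-2}{n-2}.$$

The proof uses two lemmas. The first shows that few of the nearby positions are needed for more than one step. The second shows how to keep such a position available cheaply.

The definition of a parent implies:

(8) *If $u$ is a parent of $t$ and $u<t'\le t$, then $u$ is a parent of $t'$.*

Call a position $u$ a *rung* if $u\le T-2$ and $i_{u+2}=i_u$. Otherwise call it a *hub*. A rung $u$ is a parent of $u+1$ and of no other position. Since $T$ is a hub, every position $v$ has a least hub $\bar v\ge v$.

LEMMA 3: *(a) If $u\le t'\le t$, then $d(t',u)\le d(t,u)$.*

*(b) For every position $t$ and integer $d\ge0$, at most $2\binom{d+n-2}{n-2}$ hubs $u\le t$ satisfy $d(t,u)\le d$.*

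*(c) If a hub $u$ is a parent of $v$, then $d(\bar v,u)\le2$.*

PROOF: (a) Let $t'<t$. On a shortest chain from $t$ to $u$, let $v$ be the first position that is at most $t'$. By (8), either $v=t'$ or $v$ is a parent of $t'$. So $d(t',u)\le1+d(v,u)\le d(t,u)$.

(b) By (a), a shortest chain from $t$ to $u$ is obtained by always stepping to the least parent that is at least $u$. Say that a step from $v$ has *rank* $j$ if it goes to the $j$th largest parent of $v$.

The number of parents of $v$ in $[u,v)$ is one less than the number of distinct letters in $i_u\cdots i_v$. On our chain, this number is the rank of the step from $v$. Hence the ranks form a nonincreasing sequence in $\{1,\dots,n-1\}$. Given $t$, this sequence determines $u$.

Suppose that the last two ranks both equal 1. Then the chain ends with $u+2,u+1,u$, and $i_ui_{u+1}i_{u+2}$ has only two distinct letters, so $u$ is a rung. For a hub, therefore, the rank 1 appears at most once. The other ranks form a multiset of size at most $d$ drawn from $n-2$ values, and there are $\binom{d+n-2}{n-2}$ such multisets.

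(c) We may assume that $v<\bar v$. Then $v,\dots,\bar v-1$ are rungs, so the letters at positions $v,\dots,\bar v$ alternate between $i_v$ and $i_{v+1}$. We know that $i_u\ne i_v$. If also $i_u\ne i_{v+1}$, then $u$ is a parent of $\bar v$.

If $i_u=i_{v+1}$, then $u<v-1$, because $u$ is not a rung. The letter $i_{v-1}$ then differs from both $i_v$ and $i_u=i_{v+1}$. So $v-1$ is a parent of $\bar v$, and by (8), $u$ is a parent of $v-1$. *Q.E.D.*

LEMMA 4: *There are sets $D_1,D_2,\dots$ of nonnegative integers such that, for every $r\ge1$,*
$$0\in D_r,\qquad|D_r|\le3\lambda(r),\qquad d\in D_r\ \Rightarrow\ d+1\in D_r\cup D_{r+1}.$$

PROOF: Put $c_j=2^{j+1}-2$ for $j\ge0$, so that $c_0=0$ and $c_{j+1}=c_j+2^{j+1}$. Given $r$ and $j$, let $\alpha\in\{0,\dots,2^{j+1}-1\}$ be the remainder of $r$ modulo $2^{j+1}$, and let $\sigma=\alpha-2^j$. Define
$$D_{r,j}=\begin{cases}\{c_j+\alpha\}&\text{if }\sigma<0,\\ \{c_j+\alpha,\ c_j+2\sigma,\ c_j+2\sigma+1\}&\text{if }\sigma\ge0,\end{cases}\qquad\qquad D_r=\bigcup_{j:\,2^j\le r}D_{r,j}.$$
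The size bound is clear. Observe that $c_j\in D_{r,j}$ whenever $2^j$ divides $r$. In particular $0\in D_r$.

Let $d\in D_{r,j}$, where $2^j\le r$. If $\sigma\ge0$ and $d=c_j+2\sigma$, then $d+1\in D_{r,j}$. In the remaining cases, $d=c_j+\alpha$, or else $\sigma\ge0$ and $d=c_j+2\sigma+1$.

If $\alpha<2^{j+1}-1$, then passing from $r$ to $r+1$ raises both $\alpha$ and $\sigma$ by one, and so $d+1\in D_{r+1,j}$. If $\alpha=2^{j+1}-1$, then $d+1=c_{j+1}$ and $2^{j+1}$ divides $r+1$. So $d+1\in D_{r+1,j+1}\subseteq D_{r+1}$. *Q.E.D.*

PROOF OF THEOREM 4: For $0\le r\le R$, let $t_r=\max\{T-r\lceil T/R\rceil,\,0\}$. Thus $t_0=T$ and $t_R=0$. For $1\le r\le R$, put $A_r=\emptyset$ if $t_{r-1}=0$. Otherwise let $g_r$ be the least hub that is at least $t_{r-1}$, and define
$$H_r=\{\text{hubs }u\le g_r:\ d(g_r,u)\le2r\},$$
$$A_r=\{v:\ t_r<v\le t_{r-1}\}\ \cup\ \{v\le t_{r-1}:\ \bar v\in H_r\text{ and }\bar v-v\in D_r\}.$$
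The first part of $A_r$ advances along the word, and the second part contains the replays. Clearly $T\in A_1$. Since $|A_r|\le\lceil T/R\rceil+|H_r|\,|D_r|$, Lemmas 3(b) and 4 give the stated size bound.

It remains to take $v\in A_r$ and a parent $u$ of $v$, and to show that $u\in A_r\cup A_{r+1}$. If $u>t_r$, then $u\in A_r$. So suppose that $u\le t_r$. Then $t_r\ge1$, which implies $r<R$ and $t_{r+1}<t_r$. If $u=t_r$, then $u\in A_{r+1}$. We may therefore assume that $u<t_r$. Since $0\in D_{r+1}$, a hub $u<t_r$ belongs to $A_{r+1}$ whenever it belongs to $H_{r+1}$.

*Case 1:* $v>t_r$. Then $u\le v-2$, so $u$ is a hub. By (8) it is a parent of $t_r$. Lemma 3(c) gives $d(g_{r+1},u)\le2$, so $u\in H_{r+1}$, and hence $u\in A_{r+1}$.

*Case 2:* $v\le t_r$. Then $\bar v\in H_r$ and $\bar v-v\in D_r$. Since $\bar v\le g_{r+1}\le g_r$, Lemma 3(a) gives $d(g_{r+1},\bar v)\le2r$. In particular $\bar v\in H_{r+1}$.

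If $u$ is a hub, Lemma 3(c) gives $d(g_{r+1},u)\le2r+2$. So $u\in H_{r+1}$, and hence $u\in A_{r+1}$.

If $u$ is a rung, then $u=v-1$ and $\bar u=\bar v\in H_r\cap H_{r+1}$. By Lemma 4, $\bar u-u=(\bar v-v)+1\in D_r\cup D_{r+1}$. Hence $u\in A_r\cup A_{r+1}$. *Q.E.D.*
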